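\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}

\title{A short proof of the regret bound for the implicitly normalized
forecaster with clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Implicitly Normalized Forecaster with clipping (INF-clip) of Dorn et al.\
has regret $O(Mn^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}})$ on $n$ arms
whose losses have $(1+\alpha)$-th moment at most $M^{1+\alpha}$. The known proof
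combines a local-norm analysis of mirror descent with a bias estimate and a
second-moment estimate.

We replace these three steps by a completed square and one scalar inequality.
The proof is self-contained and applies to every stepsize and every clipping
level, including no clipping. The original statement needs two corrections, and
we show that both are necessary: the losses must be nonnegative, as the original
proof assumes, and the printed constant must be enlarged for small $\alpha$. We
also give a short proof of the companion theorem for nonlinear bandits.
\end{abstract}

\section{Introduction}

\subsection{Multi-armed bandits with heavy tails}

In the multi-armed bandit (MAB) problem, a player picks one of $n$ arms in each
of $T$ rounds and sees only the loss of that arm. Bubeck, Cesa-Bianchi and Lugosi
\cite{BCL} studied losses whose $(1+\alpha)$-th absolute moment is at most
$M^{1+\alpha}$, where $\alpha\in(0,1]$. They proved that regret of order
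$Mn^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}$ is unavoidable, and their Robust
UCB algorithm attains it up to a logarithmic factor.

\subsection{Algorithms based on online convex optimization}

INF is due to Audibert and Bubeck \cite{AB}. It is an instance of online mirror
descent with the Tsallis entropy \cite{ABL,ZS}. Huang, Dai and Huang \cite{HDH}
adapted it to heavy tails by skipping large losses, under a sign condition on the
best arm. Zhao, Ito and Li \cite{ZIL} removed that condition by adding bonuses to
the update.

Dorn, Kornilov, Kutuzov, Nazin, Gorbunov and Gasnikov \cite{Dorn} clip each loss
at a fixed level $\lambda$ and run INF with stepsize $\mu$. Their main result,
\cite[Theorem~1]{Dorn}, asserts that for $\alpha\in(0,1)$ the parameters
\begin{equation}\label{eq:par}
\lambda=M\Big(\frac{T}{8n}\Big)^{\frac1{1+\alpha}}
\Big(\frac{2\alpha}{1-\alpha}\Big)^{\frac2{1+\alpha}},
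\qquad
\mu=\sqrt{\frac{2}{T\lambda^{1-\alpha}M^{1+\alpha}}}
\end{equation}
guarantee
\begin{equation}\label{eq:printed}
\E\cR_T(u)\le 2^{2-\frac{\alpha^2}{1+\alpha}}
\Big(\frac{\alpha}{1-\alpha}\Big)^{\frac2{1+\alpha}}
Mn^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}} .
\end{equation}
Their proof takes the Tsallis exponent to be $1/2$ and the losses to be
nonnegative. It arrives at
\begin{equation}\label{eq:actual}
\E\cR_T(u)\le \frac{2^{1+\alpha}TM^{1+\alpha}}{\lambda^\alpha}
+\frac{2\sqrt n}{\mu}+\mu\sqrt n\,T\lambda^{1-\alpha}M^{1+\alpha}.
\end{equation}
Substituting \eqref{eq:par} into \eqref{eq:actual} gives the order in
\eqref{eq:printed}, but with a different constant.

\subsection{Our contributions and related works}

For nonnegative losses and all $\mu$ and $\lambda$ we prove
\[
\E\cR_T(u)\le\frac{2\sqrt n}{\mu}
+\kappa\,TM^{1+\alpha}\Big(\frac1\lambda+\mu\sqrt n\Big)^{\alpha},
\qquad \kappa=\alpha^\alpha(1-\alpha)^{1-\alpha}\le1 .
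\]
This compares with \cite[Theorem~1]{Dorn} as follows.
\begin{itemize}
\item It implies \eqref{eq:actual}, and hence the optimal order, for every
$\alpha\in(0,1)$, with the same algorithm and the same parameters.
\item It implies \eqref{eq:printed} with the printed constant for $\alpha\ge0.4$.
For $\alpha\le0.36$ we show that \eqref{eq:printed} is false. In the remaining
interval we prove \eqref{eq:printed} up to a factor $1.2$, and we do not decide
whether that factor can be removed.
\item The statement in \cite{Dorn} does not mention nonnegativity. We show that
without it even the exponent of $T$ is wrong.
\end{itemize}

The shortest earlier route that we know has three parts. One bounds the regret
for the estimated losses by a quadratic expression, through Taylor's theorem and
local norms \cite{Orabona,LO} or through a coordinatewise stability lemma
\cite[Lemma~32]{DWZ}. One then bounds the second moment of the clipped losses, and
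finally the bias of clipping. Our proof never passes to a quadratic expression.
The update itself credits a clipped loss $c$ only as $c/(1+sc)$, for a suitable
$s>0$. Thus the update adds $s$ to the \emph{reciprocal} of the loss, while
clipping adds at most $1/\lambda$ to it. One scalar inequality pays for both.

Several ingredients are known. Tracking the normalizing constant goes back to
\cite{AB}. Our potential is a Tsallis--Bregman divergence plus a constant, and
Lemma~\ref{lem:step} is a direct derivation of the usual one-step inequality, in
which the simplex constraint is dropped as in \cite{ZS} and the remainder is kept
exact. Interpolating between a linear and a quadratic bound to reach the
$(1+\alpha)$-th moment is used in full-information problems by Liu \cite{Liu},
who shows that gradient descent on a bounded domain needs no clipping, and by
Shibukawa and Ito \cite{SI}. We have not seen the reciprocal argument before, nor
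its consequence that INF needs no clipping for nonnegative heavy-tailed losses.

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:linear} contains the
whole proof of the main result and uses nothing from the later sections.
Section~\ref{sec:nonlinear} treats the nonlinear result \cite[Theorem~2]{Dorn},
with the proof in Section~\ref{sec:proofs}. The counterexamples are in
Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $n\ge2$ and $\triangle_n$ is the probability simplex in $\R^n$. We
identify an arm with the corresponding vertex of $\triangle_n$. Expectation given
the history before round $t$ is written $\E_t$. We use the conventions
$1/\infty=0$ and $0^0=1$.

\subsection{The MAB problem}

In round $t$ the environment produces a loss vector $g_t$. The player draws an arm
$A_t$ from a distribution $x_t\in\triangle_n$ and observes $g_{t,A_t}$. Given the
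history, $A_t$ and $g_t$ are independent. The regret against a fixed
$u\in\triangle_n$ is
\[
\cR_T(u)=\sum_{t=1}^T\big(g_{t,A_t}-\langle g_t,u\rangle\big).
\]

\begin{assumption}[Heavy tails]\label{as:tails}
For some $\alpha\in(0,1]$ and $M>0$, and for all $t$ and $i$, we have
$g_{t,i}\ge0$ and $\E_t\,g_{t,i}^{1+\alpha}\le M^{1+\alpha}$.
\end{assumption}

This includes i.i.d.\ losses, and also laws chosen by an adaptive adversary.

\section{INF-clip for linear heavy-tailed multi-armed bandits}\label{sec:linear}

The following is \cite[Algorithm~1]{Dorn} with Tsallis exponent $1/2$.

\begin{algorithm}[H]
\caption{INF-clip}\label{alg:inf}
\begin{algorithmic}[1]
\REQUIRE Stepsize $\mu>0$, clipping level $\lambda\in(0,\infty]$,
$x_1=(1/n,\dots,1/n)$.
\FOR{$t=1,\dots,T$}
\STATE Play $A_t\sim x_t$ and put $c_t=\min\{g_{t,A_t},\lambda\}$.
\STATE For each $i$ put $\hat g_{t,i}=c_t\mathbf 1\{A_t=i\}/x_{t,i}$ and
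$w_{t,i}=x_{t,i}^{-1/2}+\mu\hat g_{t,i}$.
\STATE $x_{t+1}=\arg\min_{y\in\triangle_n}\sum_i\big(w_{t,i}\,y_i-2\sqrt{y_i}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an arm $j$ and define
\[
\Phi(x)=\frac1{\sqrt{x_j}}+\sum_{i=1}^n\sqrt{x_i},\qquad
s_t=\frac{\mu}{\sqrt{x_{t,A_t}}},\qquad
h_t=\frac{c_t}{1+s_tc_t}.
\]

\begin{lemma}\label{lem:step}
If $c_t\ge0$, then $\mu(h_t-\hat g_{t,j})\le\Phi(x_t)-\Phi(x_{t+1})$.
\end{lemma}

\begin{proof}
Drop the index $t$ and write $y=x_{t+1}$. The square root has infinite slope at
$0$, so all $y_i$ are positive. Hence there is a Lagrange multiplier $\nu$ with
\begin{equation}\label{eq:nu}
w_i-y_i^{-1/2}=\nu\qquad\text{for all }i .
\end{equation}
By definition, $1/w_i=\sqrt{x_i}$ for $i\ne A$, and
$1/w_A=\sqrt{x_A}/(1+sc)=\sqrt{x_A}-\mu h$. Using \eqref{eq:nu} and then
$(w_i\sqrt{y_i}-1)^2\ge0$, we get
\begin{equation}\label{eq:square}
\nu-\sum_i\sqrt{y_i}=\sum_i\big(w_iy_i-2\sqrt{y_i}\big)
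\ge-\sum_i\frac1{w_i}=\mu h-\sum_i\sqrt{x_i}.
\end{equation}
Now substitute $\nu=x_j^{-1/2}+\mu\hat g_j-y_j^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $\ell\ge0$, $s>0$ and $c=\min\{\ell,\lambda\}$, then
\[
\ell-\frac{c}{1+sc}\le\kappa\Big(\frac1\lambda+s\Big)^\alpha\ell^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell>0$. Put $z=(1/\lambda+s)\ell$. Since
$1/c+s\le1/\ell+1/\lambda+s=(1+z)/\ell$, the left side is at most
$\ell z/(1+z)$. The AM--GM inequality with weights $\alpha$ and $1-\alpha$ gives
$1+z\ge z^{1-\alpha}/\kappa$.
\end{proof}

The main result follows by adding up the two lemmas.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:tails}, for all $\mu>0$, $\lambda\in(0,\infty]$ and
$u\in\triangle_n$, Algorithm~\ref{alg:inf} satisfies
\begin{equation}\label{eq:main}
\E\cR_T(u)\le\frac{2\sqrt n}{\mu}
+\kappa\,TM^{1+\alpha}\Big(\frac1\lambda+\mu\sqrt n\Big)^{\alpha}.
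\end{equation}
\end{theorem}

\begin{proof}
By linearity we may take $u$ to be an arm $j$. We have $\Phi(x_1)=2\sqrt n$,
$\Phi\ge0$ and $\E\hat g_{t,j}=\E\min\{g_{t,j},\lambda\}\le\E g_{t,j}$. Summing
Lemma~\ref{lem:step} over $t$ therefore gives
\[
\E\cR_T(j)\le\frac{2\sqrt n}\mu+\sum_{t=1}^T\E\,[g_{t,A_t}-h_t].
\]
Given the history, $s_t$ depends only on $A_t$, which is independent of $g_t$, and
$\E_ts_t=\mu\sum_i\sqrt{x_{t,i}}\le\mu\sqrt n$. By Lemma~\ref{lem:scalar} and
Jensen's inequality,
\[
\E_t[g_{t,A_t}-h_t]\le\kappa M^{1+\alpha}\,\E_t\Big(\frac1\lambda+s_t\Big)^\alpha
\le\kappa M^{1+\alpha}\Big(\frac1\lambda+\mu\sqrt n\Big)^\alpha .\qedhere
\]
\end{proof}

Since $\kappa\le1$ and
$(1/\lambda+\mu\sqrt n)^\alpha\le\lambda^{-\alpha}(1+\mu\lambda\sqrt n)$, the bound
\eqref{eq:main} implies \eqref{eq:actual}. It remains to insert the parameters.

\begin{corollary}\label{cor:par}
Let Assumption~\ref{as:tails} hold with $\alpha<1$, and put
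\[
\rho=\frac{1-\alpha}\alpha,\qquad
C_\alpha=2^{\alpha-2}\big(\rho+(1-\alpha)^{1-\alpha}\rho^{2-\alpha}\big).
\]
With the parameters \eqref{eq:par}, $\E\cR_T(u)$ is at most $C_\alpha$ times the
right side of \eqref{eq:printed}. Moreover, $C_\alpha\le1$ for $\alpha\ge0.4$, and
$C_\alpha<1.2$ for $\alpha\ge0.36$.
\end{corollary}

\begin{proof}
The choice \eqref{eq:par} is equivalent to
\begin{equation}\label{eq:par2}
TM^{1+\alpha}=2n\rho^2\lambda^{1+\alpha},\qquad \mu\sqrt n=\frac1{\rho\lambda}.
\end{equation}
So the right side of \eqref{eq:printed} is $2^{3-\alpha}n\lambda$. Also
$1/\lambda+\mu\sqrt n=1/((1-\alpha)\lambda)$, so the right side of \eqref{eq:main}
is $2n\lambda(\rho+(1-\alpha)^{1-\alpha}\rho^{2-\alpha})$. The ratio is $C_\alpha$.
For $\alpha\ge1/2$ we have $\rho\le1$ and hence $C_\alpha\le1$. On $(0,1/2]$ we have
$\rho\ge1$ and $(\ln\rho)'\le-4$, so both terms of $C_\alpha$ have logarithmic
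derivative at most $2\ln2-4<0$. Finally, $C_{0.4}<0.96$ and $C_{0.36}<1.2$.
\end{proof}

A different stepsize gives a constant independent of $\alpha\in(0,1]$. Take
$\mu\sqrt n=M^{-1}(n/T)^{\frac1{1+\alpha}}$. Then \eqref{eq:main} is at most
$4Mn^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}$ for every
$\lambda\ge M(T/n)^{\frac1{1+\alpha}}$. For $\lambda=\infty$, which is INF without
clipping, the factor $4$ becomes $3$.

\section{Clipping for nonlinear heavy-tailed bandits}\label{sec:nonlinear}

\subsection{Problem statement}

Let $\cS\subset\R^n$ be compact and convex, and let $\cS_\tau$ be its closed
Euclidean $\tau$-neighbourhood, $\tau>0$. In round $t$ the environment fixes
functions $l_t(\cdot,\cdot)$ and $\delta_t$. The player then queries
$z_t\in\cS_\tau$ and sees $\phi_t=l_t(z_t,\xi_t)+\delta_t(z_t)$, where $\xi_t$ is
fresh randomness. Write $l_t(x)=\E_\xi l_t(x,\xi)$.

\begin{assumption}\label{as:nl}
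On $\cS_\tau$, each $l_t$ is convex,
$\E_\xi|l_t(x,\xi)|^{1+\alpha}\le B^{1+\alpha}$ with $\alpha\in(0,1]$ and $B>0$, and
$|\delta_t|\le\Delta$. In the Euclidean norm, either all $l_t$ are $M$-Lipschitz,
in which case we put $\omega=M\tau$, or all have $L$-Lipschitz gradients, in which
case we put $\omega=L\tau^2/2$.
\end{assumption}

In \cite{Dorn} convexity and regularity are imposed on the realizations
$l_t(\cdot,\xi)$. Averaging over $\xi$ gives the conditions above.

\subsection{The nonlinear algorithm}

Let $q\in[2,\infty]$ and $1/p+1/q=1$. Let $\psi:\R^n\to\R$ be continuously
differentiable and $1$-strongly convex for $\|\cdot\|_p$, and put
$B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Algorithm~2 of
\cite{Dorn} starts at $x_1=\arg\min_\cS\psi$. In round $t$ it draws $\be_t$
uniformly from the Euclidean unit sphere, queries $z_t=x_t+\tau\be_t$, and sets
\[
g_t=\frac n\tau\phi_t\be_t,\qquad
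\hat g_t=g_t\min\Big\{1,\frac\lambda{\|g_t\|_q}\Big\},\qquad
x_{t+1}=\arg\min_{x\in\cS}\big[\mu\langle\hat g_t,x\rangle+B_\psi(x,x_t)\big].
\]
Fix a comparator $u\in\cS$ with $u\ne x_1$, and define
\begin{gather*}
R^2=2B_\psi(u,x_1),\qquad D^2=2\max_{x,y\in\cS}B_\psi(x,y),\qquad
a_q^2=n^{\frac2q-1}\min\{32\ln n-8,\,2q-1\},\\
\sigma^{1+\alpha}=2^\alpha\Big(\frac{na_q}\tau\Big)^{1+\alpha}
(B^{1+\alpha}+\Delta^{1+\alpha}),\qquad
Q=R^{\frac{2\alpha}{1+\alpha}}D^{\frac{1-\alpha}{1+\alpha}}\,na_q(B+\Delta).
\end{gather*}
These are the $R$ and $D$ used in the proof in \cite{Dorn}.\footnote{The statement
there has $\frac{1+\alpha}\alpha$ in place of both the exponent $2$ and the factor
$2$. For $\alpha<1$ that version fails. Take the Euclidean ball of radius $\tau$
centred at $0$, $\psi=\frac12\|\cdot\|_2^2$, $T=1$, and let $l_1(x)$ be the first
coordinate of $x/\tau$. Then $L=\Delta=0$, $B=2$ and the expected regret is $1$,
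while the bound would tend to $0$ as $\tau\to\infty$.}

\begin{theorem}\label{thm:nl}
Let Assumption~\ref{as:nl} hold, and take
$\mu=\big(R^2/(4T\sigma^{1+\alpha}D^{1-\alpha})\big)^{\frac1{1+\alpha}}$ and
$\lambda=\frac{2\alpha D}{(1-\alpha)\mu}$, with $\lambda=\infty$ if $\alpha=1$. Then
\[
\frac1T\,\E\sum_{t=1}^T\big(l_t(z_t)-l_t(u)\big)
\le2\omega+\frac{\Delta\sqrt n\,D}\tau+\frac{3Q}{\tau T^{\frac\alpha{1+\alpha}}}.
\]
\end{theorem}

Theorem~2 of \cite{Dorn} has $4\omega$ and $4Q$ in place of $2\omega$ and $3Q$. Its
iteration counts also follow. Let $\Delta=0$, and let $\tau=\varepsilon/(8M)$ or
$\tau=\sqrt{\varepsilon/(4L)}$, respectively. Then $2\omega=\varepsilon/4$, so the
bound is at most $\varepsilon$ once
$T\ge(4Q/(\tau\varepsilon))^{\frac{1+\alpha}\alpha}$.

\section{Counterexamples}\label{sec:examples}

This section only serves to justify the two corrections. We use $M=1$, i.i.d.\
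losses and the parameters \eqref{eq:par}. The laws are finitely supported. For
fixed $T$ the regret is continuous in the loss values, so shrinking the losses
slightly and smoothing the atoms gives examples with densities.

\begin{proposition}
For each $\alpha\in(0,0.36]$, the bound \eqref{eq:printed} fails for some $n$, $T$
and losses satisfying Assumption~\ref{as:tails}.
\end{proposition}

\begin{proof}
Fix an integer $m>4$, put $n=m^2$, and let $T\to\infty$. Put
$\pi=(4\lambda)^{-1-\alpha}$. Each of the first $m$ arms has loss $0$ with
probability $1-\pi$. Otherwise arm $1$ has loss $\lambda$ and arms $2,\dots,m$ have
loss $4\lambda$. The other arms always have loss $1$; let $N$ count their plays.
After clipping, the first $m$ arms have the same law, so arm $1$ is played at most
$T/m$ times in expectation. Hence
\[
\E\cR_T(1)\ge3\pi\lambda T(1-1/m)+(1-4\pi\lambda)\,\E N .
\]

Put $N_0=(2\sqrt n-4\sqrt m)/\mu=O(\lambda)$. Consider the initial phase in which
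the first $m$ arms have returned only zeros and the others have been played fewer
than $N_0$ times. The minimum value in \eqref{eq:square} is at most the value of
the objective at $x$, which is $\mu c-\sum_i\sqrt{x_i}$. With $j=1$ this gives
$\Phi(x_t)-\Phi(x_{t+1})\le\mu c_t$, so $\Phi(x_t)>4\sqrt m$ during the phase. The
first $m$ arms have equal probabilities during the phase. The others must then
have total probability above $1/n$, since otherwise
$\Phi(x_t)\le\sqrt{2m}+\sqrt m+1<4\sqrt m$.

The phase thus has expected length at most $n\lceil N_0\rceil=O(\lambda)$. It is
ended by a nonzero loss of one of the first $m$ arms with probability
$O(\pi\lambda)=o(1)$, and by the horizon with probability $O(\lambda/T)=o(1)$. So
$\E N\ge(1-o(1))N_0$, and \eqref{eq:par2} gives
\[
\liminf_{T\to\infty}\frac{\E\cR_T(1)}{2^{3-\alpha}n\lambda}
\ge\Big(1-\frac1m\Big)\frac{3\rho^2}{2^{4+\alpha}}
+\Big(1-\frac2{\sqrt m}\Big)\frac{\rho}{2^{2-\alpha}} .
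\]
The limit of the right side as $m\to\infty$ decreases in $\alpha$ and exceeds
$1.03$ at $\alpha=0.36$.
\end{proof}

\begin{proposition}
Let $\alpha\in(0,1)$, $\theta=1/(1+\alpha)$ and $n=2$. For all large $T$ there are
signed losses with $\E|g_{t,i}|^{1+\alpha}\le1$ for which
$\E\cR_T(1)=\Omega(T^{(1+\theta^2)/2})$. This exponent is larger than $\theta$.
\end{proposition}

\begin{proof}
Here $\mu\asymp T^{-\theta}$. Put $K=(2\mu)^{-\theta}$ and
$W=\sqrt{2T/K}\asymp T^{(1-\theta^2)/2}$. Then $W\to\infty$, $\mu W\to0$ and
$W=o(\mu T)$. Arm $1$ has loss $0$. Arm $2$ has loss $-K$ with probability $\mu$ and
loss $1/2$ otherwise. The moment condition holds, and the mean of arm $2$ tends
to $1/2$.

The number $Z_t=x_{t,2}^{-1/2}-x_{t,1}^{-1/2}$ determines $x_t$. Equation
\eqref{eq:nu} holds for losses of either sign and gives
$Z_{t+1}=Z_t+\mu\hat g_{t,2}$. If $Z_t\ge0$, then
$(1+Z_t)^2\le1/x_{t,2}\le2(1+Z_t)^2$. Let $r_k$ be the value of $1+Z$ after $k$ plays
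of arm $2$ that all returned $1/2$. Then $r_0=1$ and
$\mu r_k^2/2\le r_{k+1}-r_k\le\mu r_k^2$. For large $T$ it follows that
\[
\mu/4\le1/r_k-1/r_{k+1}\le\mu\qquad\text{whenever }r_k\le2W .
\]
So $\Omega(1/(\mu W))$ indices $k$ satisfy $W\le r_k\le2W$, and all of them are at
most $4/\mu$. For each such $k$, let $E_k$ be the event that the first negative
sample of arm $2$ is sample number $k+1$. These events are disjoint and have
probabilities $\mu(1-\mu)^k=\Omega(\mu)$. Their union has probability
$\Omega(1/W)$.

Let the algorithm run past $T$ if necessary. Given $E_k$, the time of play $k+1$ of
arm $2$ has mean $\sum_{i=0}^k2(r_{i+1}-r_i)/\mu=O(W/\mu)=o(T)$. It is therefore at
most $T/2$ with probability at least $1/2$. That play moves $Z$ below
$2W-\mu KW^2\le-\mu T$. While $Z_t\le0$, we have $x_{t,2}\ge1/2$ and $Z_t$ rises by at
most $\mu$ per round. So $x_{t,2}\ge1/2$ in all remaining rounds, and the regret is
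$\Omega(T/W)$.
\end{proof}

Since $K=o(\lambda)$, clipping at $-\lambda$ as well would not affect this example.

\section{Proof for the nonlinear case}\label{sec:proofs}

The ingredients are those of \cite{Dorn}: smoothing and the mirror descent step.
The argument is shorter because, as in Section~\ref{sec:linear}, one pointwise
inequality covers both the step and the clipping. We quote one identity, from
Flaxman, Kalai and McMahan \cite{FKM}. If $f:\R^n\to\R$ is continuous, and
$\mathbf v$ and $\be$ are uniform on the Euclidean unit ball and unit sphere, then
\begin{equation}\label{eq:fkm}
\nabla_x\,\E f(x+\tau\mathbf v)=\frac n\tau\,\E[f(x+\tau\be)\,\be].
\end{equation}

\begin{lemma}\label{lem:moment}
$\E_t\|g_t\|_q^{1+\alpha}\le\sigma^{1+\alpha}$.
\end{lemma}

\begin{proof}
Given $\be_t$, the mean of $|\phi_t|^{1+\alpha}$ is at most
$2^\alpha(B^{1+\alpha}+\Delta^{1+\alpha})$. So it suffices to show
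$\E\|\be\|_q^2\le a_q^2$. Let $2\le r<\infty$ and $k=\lceil r/2\rceil$. A coordinate
of $\be$ has $2k$-th moment $\prod_{i=0}^{k-1}\frac{2i+1}{n+2i}\le(k/n)^k$. By
Jensen's inequality, $\E\|\be\|_r^2\le rn^{2/r-1}$. Use this with $r=q$ if
$q<\infty$. If $q>4\ln n$, use it also with $r=4\ln n$, which gives
$\E\|\be\|_q^2\le\E\|\be\|_r^2\le7(\ln n)/n$.
\end{proof}

\begin{lemma}\label{lem:huber}
Let $\beta=2\alpha/(1-\alpha)$. For $r\ge0$,
$F(r):=\frac12\min\{r,\beta\}^2+\max\{r-\beta,0\}\le r^{1+\alpha}$.
\end{lemma}

\begin{proof}
The case $\alpha=1$, $\beta=\infty$ is clear. Otherwise apply
$x^{1-\alpha}\le\alpha+(1-\alpha)x$ at $x=2$ and $x=\beta/2$ to get
$\beta^{1-\alpha}\le(2-\alpha)2\alpha\le2$. This settles $r\le\beta$. If $\beta\ge1$,
then beyond $\beta$ the function $r^{1+\alpha}$ grows faster than $F$. If $\beta<1$
and $r>\beta$, then $F(r)\le r-\beta/2\le r-\alpha\le r^{1+\alpha}$ by Bernoulli's
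inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
Extend $l_t$ continuously to $\R^n$ and put $\bar l_t(x)=\E l_t(x+\tau\mathbf v)$,
which is convex on $\cS$. For $x\in\cS$, both $\bar l_t(x)$ and $\E l_t(x+\tau\be)$
lie in $[l_t(x),l_t(x)+\omega]$, because $\mathbf v$ and $\be$ are centred and have
norm at most $1$. Strong convexity gives $\|x_t-u\|_2\le\|x_t-u\|_p\le D$, so
$\E_t|\langle\be_t,x_t-u\rangle|\le D/\sqrt n$. With \eqref{eq:fkm} we obtain
\[
\E_tl_t(z_t)-l_t(u)\le2\omega+\langle\nabla\bar l_t(x_t),x_t-u\rangle
\le2\omega+\frac{\Delta\sqrt n\,D}\tau+\E_t\langle g_t,x_t-u\rangle .
\]
Put $V_t=B_\psi(u,x_t)$. The optimality condition for $x_{t+1}$ gives
\[
\mu\langle\hat g_t,x_{t+1}-u\rangle
\le\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t),u-x_{t+1}\rangle
=V_t-V_{t+1}-B_\psi(x_{t+1},x_t).
\]
Also
$\mu\langle\hat g_t,x_t-x_{t+1}\rangle\le\frac{\mu^2}2\|\hat g_t\|_q^2+B_\psi(x_{t+1},x_t)$
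by strong convexity. Adding the two and using Lemma~\ref{lem:huber},
\[
\langle g_t,x_t-u\rangle-\frac{V_t-V_{t+1}}\mu
\le\frac\mu2\|\hat g_t\|_q^2+D\|g_t-\hat g_t\|_q
=\frac{D^2}\mu F\Big(\frac{\mu\|g_t\|_q}D\Big)
\le\mu^\alpha D^{1-\alpha}\|g_t\|_q^{1+\alpha}.
\]
Sum over $t$ and use Lemma~\ref{lem:moment} and the value of $\mu$:
\[
\frac1T\,\E\sum_{t=1}^T\langle g_t,x_t-u\rangle
\le\frac{R^2}{2\mu T}+\mu^\alpha D^{1-\alpha}\sigma^{1+\alpha}
=\frac{3R^{\frac{2\alpha}{1+\alpha}}D^{\frac{1-\alpha}{1+\alpha}}\sigma}
{(4T)^{\frac\alpha{1+\alpha}}}.
\]
The theorem follows, since $\sigma\le2^{\frac\alpha{1+\alpha}}na_q(B+\Delta)/\tau$.
\end{proof}

\end{document}
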